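# The Excess Variance of Unbiased Estimators of Linear Functionals in Emission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi(f)$ be the integral of a tracer density $f$ on the disk against a smooth, nonconstant function. Kuruc found the least variance, $V(f)/n$, of an unbiased estimator of $\Phi(f)$ based on $n$ tomographic counts. The estimator attaining it depends on the unknown $f$. We study how small $n\operatorname{Var}_fT-V(f)$ can be made, throughout a class of images, by one unbiased estimator $T$. All images are assumed to lie between two positive constants. On Hölder balls of smoothness $\beta>0$, the minimax excess has exact order $n^{-(2\beta+2)/(2\beta+3)}$. Without smoothness it has exact order $n^{-2/3}$, provided the contrast of the images, or more generally the local oscillation of their normalized Radon transforms, is sufficiently small. These are the rates of a one-dimensional problem with smoothness $\beta+1$. For bounded images of arbitrary contrast, we construct an estimator depending only on the functional whose excess decays as a power of $n$, though we do not determine the best power.

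**Key words.** Radon transform, Second-order efficiency, Minimax rates, Toeplitz operators

**AMS subject classifications.** 62G05, 62G20, 44A12, 92C55

## 1. Introduction

In emission tomography (ET), many functions of a detected line have the same expected value under every image. A linear functional of the image therefore has many unbiased estimators. Kuruc [10, thm. 4.2] identified the best one at each given image. Its construction uses that image, so the theorem supplies a benchmark rather than a procedure [10, rems. 3.25, 3.26].

We construct exactly unbiased estimators that do not use the image and approach this benchmark uniformly over images with given positive upper and lower bounds. For Hölder images, and for bounded images whose normalized Radon transforms have small local oscillation, we also find the best possible rate of approach. The key fact is that the efficient estimator is sensitive mainly to those components of the Radon transform that lie next to the boundary of its range in frequency space.

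### 1.1. Mathematical Model of ET

We use the model of [8] [10], in different coordinates. Let $D\subset\mathbb C$ be the closed unit disk and $\lambda$ its normalized area measure. An image is a probability density $f$ with respect to $\lambda$, so the uniform image is $f=1$. We observe independent lines $l_1,\dots,l_n$, each passing with uniform orientation through a point drawn from $f$.

A line is recorded by the two points $z=(z_1,z_2)$ where it meets the unit circle $\mathbb T$. Functions of a line are thus symmetric functions on $\mathbb T^2$. Let $m$ be normalized Haar measure on $\mathbb T^2$, and put
$$\Delta=\frac{z_1-z_2}{\sqrt2},\qquad d\mu=|\Delta|^2\,dm,\qquad Af(z)=\int_0^1f\big((1-t)z_1+tz_2\big)\,dt .$$
The measure $\mu$ is the law of an observation from the uniform image. In general, an observation has $\mu$-density $w=Af$. This is the Radon transform of $f$ divided by that of the uniform image, and we call it the sinogram.

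### 1.2. Linear Functionals

Throughout, $\phi\in C^\infty(D)$ is fixed, real and nonconstant. The quantity to be estimated is $\Phi(f)=\int_D\phi f\,d\lambda$.

### 1.3. Image Models

For $0<a<1<b$, let $\mathcal P_{a,b}$ be the set of images with $a\le f\le b$. The union $\mathcal P$ of these sets is the model of [10].

For $\beta>0$ and $L>0$, put
$$\mathcal F_\beta=\{f\in\mathcal P_{a,b}:\|f-1\|_{C^\beta(D)}\le L\}.$$
Call $w$ $(\epsilon,\delta)$-continuous if $|w(z)-w(z')|\le\epsilon$ for almost all pairs with $|z-z'|\le\delta$. For any $\delta>0$, put
$$\mathcal F_0=\{f\in\mathcal P_{a,b}:Af\text{ is }(\epsilon_0,\delta)\text{-continuous}\}.$$
Here $\epsilon_0=\epsilon_0(a,b)>0$ is the constant of proposition 3.5 with $\alpha=47/48$. It does not depend on $\delta$ or $\phi$. We use the same value $\epsilon_*\le1/2$ for all $[a,b]\subset[1/2,2]$.

REMARK 1.1. Membership in $\mathcal F_0$ requires no smoothness. If $b-a\le\epsilon_*$, then $\mathcal F_0=\mathcal P_{a,b}$. For arbitrary $a,b$, suppose $f\in\mathcal P_{a,b}$ is continuous outside a compact subset of the open disk that meets every line in a set of length zero. Then $Af$ is continuous, by dominated convergence, so $f\in\mathcal F_0$ for some $\delta$. This covers phantoms made of ellipses in the open disk on a positive background.

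### 1.4. Statistical Framework

Let $V(f)/n$ be the variance bound of [10], recalled in §2.2. For an unbiased estimator $T$ and a class $\mathcal F$, define
$$\mathcal E_n(T,f)=n\operatorname{Var}_fT-V(f),\qquad \mathcal E_n(\mathcal F)=\inf_T\sup_{f\in\mathcal F}\mathcal E_n(T,f).$$
The infimum is over all estimators that are unbiased on $\mathcal F$. Kuruc's theorem makes the excess zero when $T$ may be chosen after $f$. Our main result, theorem 5.4, treats the opposite order of choice:
$$\mathcal E_n(\mathcal F_\beta)\asymp n^{-(2\beta+2)/(2\beta+3)}\qquad\text{for every }\beta\ge0 .$$
Theorem 4.5 gives one sequence of unbiased estimators, depending only on $\phi$, with excess $O(n^{-\kappa})$ on each $\mathcal P_{a,b}$, where $\kappa=\kappa(a,b)>0$.

### 1.5. Relation to Previous Work

Bickel and Ritov [2] studied estimators of $\Phi(f)$ based on filtered backprojection. Kuruc [10], the closest predecessor of this paper, showed that these are generally inefficient and found $V(f)$. Monard, Nickl and Paternain [13] obtained first-order efficient inference for X-ray transforms in additive Gaussian noise, where there are no image-dependent weights to learn. Tsang [17] gives a recent account of efficiency bounds that includes Poisson imaging.

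Attaining a bound to first order by estimating the efficient influence function on a split sample is a method of Schick [16] and Klaassen [9], and we use it here. Our estimators can also be viewed as using estimated control variates, for which general results appear in [1]. Second-order minimax theory was developed by Golubev and Härdle [7] for partial linear models, and by Dalalyan, Golubev and Tsybakov [3] for a shift model. The principle that the second-order term reflects the error in learning the efficient score comes from that work. We know of no earlier determination of its order in ET.

The description of the range of the Radon transform by Hilbert transforms is due to Pestov and Uhlmann [14], and was made explicit on the disk by Monard [12]. We also borrow the reduction of quarter-plane Toeplitz operators to half-plane ones [5], Meyers' perturbation argument [11], and the integration by parts behind the van Trees inequality [6].

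### 1.6. Outline of Paper

In §2, the excess variance is bounded in terms of the error in the sinogram. In §3, we estimate the relevant components of a sinogram and prove that the efficient estimator has a regular generator. The estimators are constructed in §4, and the lower bound is proved in §5. Open questions are discussed in §6. Three auxiliary lemmas are in the appendix.

## 2. Efficient Linear Estimators and Their Perturbations

### 2.1. Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(m)$, and $\|\cdot\|_\mu$ for that of the space $L^2(\mu)$ of symmetric functions. Sample means are denoted by $\mathbb P_n$. Unless stated otherwise, positive constants $c,C$ may depend on $\phi,a,b,\beta,L,\delta$, but not on $n$ or $f$.

DEFINITION 2.1. For integers $j,k$ with $j+k\ge0$, let
$$\chi_{j,k}=\frac{z_1^{j+1}z_2^{-k}-z_2^{j+1}z_1^{-k}}{z_1-z_2}.$$
These functions form an orthonormal basis of $L^2(\mu)$, and $\overline{\chi_{j,k}}=\chi_{k,j}$. At $z_{1,2}=e^{i(\theta\pm\vartheta)}$ they equal $e^{i(j-k)\theta}U_{j+k}(\cos\vartheta)$, where $U_d$ is the Chebyshev polynomial of the second kind. For $j,k\ge0$, the Zernike polynomials are
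$$Z_{j,k}(x)=\sum_{i=0}^{\min(j,k)}\frac{(-1)^i(j+k-i)!}{i!\,(j-i)!\,(k-i)!}\,x^{j-i}\bar x^{k-i}.$$

We quote the classical singular value decomposition.

PROPOSITION 2.2. *The functions $e_{j,k}=\sqrt{j+k+1}\,Z_{j,k}$ form an orthonormal basis of $L^2(\lambda)$. Those with $j+k\le d$ span the polynomials of degree at most $d$. Moreover, $|Z_{j,k}|\le1$ on $D$ and $AZ_{j,k}=\chi_{j,k}/(j+k+1)$.*

*Proof.* See [4, sec. 7.6] and [8]. □

Hence $A^*\chi_{j,k}=Z_{j,k}$ for $j,k\ge0$, and
$$Ah=\sum_{j,k\ge0}c_{j,k}\chi_{j,k},\qquad c_{j,k}=\int_Dh\,\overline{Z_{j,k}}\,d\lambda. \tag{2.1}$$
The closure $\mathcal R$ of the range of $A$ is spanned by the $\chi_{j,k}$ with $j,k\ge0$. Let $P$ be the orthogonal projection onto $\mathcal N=\mathcal R^\perp=\ker A^*$. It preserves real functions.

DEFINITION 2.3. Write $(q_1,q_2)$ for frequencies on $\mathbb T^2$. Let $\Pi_i^+$ and $\Pi_i^-$ be the Fourier projections onto $q_i\ge1$ and $q_i\le0$. Set $\Pi=\Pi_1^+\Pi_2^++\Pi_1^-\Pi_2^-$.

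These projections are bounded on $L^p(m)$ for $1<p<\infty$, by M. Riesz's theorem. Multiplication by $\Delta$ is an isometry of $L^2(\mu)$ onto the antisymmetric functions in $L^2(m)$. Inspection of the basis gives
$$\Delta\,P\psi=\Pi(\Delta\psi). \tag{2.2}$$

### 2.2. Dependence on the Sinogram

Write $\phi=\sum\phi_{j,k}Z_{j,k}$ and put $\psi_\circ=\sum\phi_{j,k}\chi_{j,k}$, so that $A^*\psi_\circ=\phi$. Jackson's theorem states that a function $h\in C^\beta(D)$ is within $C\|h\|_{C^\beta}d^{-\beta}$, uniformly, of a polynomial of degree less than $d$. It follows that the $\phi_{j,k}$ decrease rapidly and $\psi_\circ$ is smooth on $\mathbb T^2$. The estimator $\mathbb P_n\psi$ is unbiased on $\mathcal P$ whenever $\psi\in\psi_\circ+\mathcal N$.

DEFINITION 2.4. For $w=Af$ with $f\in\mathcal P$, the efficient generator $\psi_w$ is the minimizer of $\int\psi^2w\,d\mu$ over real $\psi\in\psi_\circ+\mathcal N$. It is characterized by
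$$\psi_w-\psi_\circ\in\mathcal N,\qquad P(w\psi_w)=0. \tag{2.3}$$
We put $V(f)=\int\psi_w^2w\,d\mu-\Phi(f)^2$.

These are the generator and the bound of [10, thms. 3.24, 4.2]. For the uniform image, $\psi_w=\psi_\circ$.

PROPOSITION 2.5. *If $w,\tilde w\in A\mathcal P$ and $\tilde w\ge a$, then*
$$\|\psi_{\tilde w}-\psi_w\|_\mu\le a^{-1}\|P((\tilde w-w)\psi_w)\|_\mu .$$

*Proof.* Let $\nu=\psi_{\tilde w}-\psi_w\in\mathcal N$. Applying (2.3) to both sinograms gives
$$a\|\nu\|_\mu^2\le\langle\tilde w\nu,\nu\rangle_\mu=-\langle(\tilde w-w)\psi_w,\nu\rangle_\mu .$$
Now use $\nu=P\nu$ and the Cauchy–Schwarz inequality. □

### 2.3. Estimated Weights

DEFINITION 2.6. For $n\ge2$, split the indices into sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\tilde w_r$ be a function of the observations in $I_r$, taking finitely many values in $A\mathcal P$. Put
$$T_n=n^{-1}\Big(\sum_{i\in I_1}\psi_{\tilde w_2}(l_i)+\sum_{i\in I_2}\psi_{\tilde w_1}(l_i)\Big).$$

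PROPOSITION 2.7. *The estimator $T_n$ is unbiased on $\mathcal P$. For $f\in\mathcal P_{a,b}$ and $w=Af$,*
$$0\le\mathcal E_n(T_n,f)\le2b\max_rE_f\|\psi_{\tilde w_r}-\psi_w\|_\mu^2 .$$

*Proof.* Write $T_n=\mathbb P_n\psi_w+B_1+B_2$, where $B_1=n^{-1}\sum_{i\in I_1}\nu(l_i)$ with $\nu=\psi_{\tilde w_2}-\psi_w\in\mathcal N$, and $B_2$ is defined symmetrically.

Condition on the observations in $I_2$. Since $w$ and $w\psi_w$ belong to $\mathcal R$, each $\nu(l_i)$ in $B_1$ is centered and uncorrelated with $\psi_w(l_i)$. Thus $B_1$ is centered and uncorrelated with $\mathbb P_n\psi_w$, and $EB_1^2\le b|I_1|n^{-2}E\|\nu\|_\mu^2$. The same argument applies to $B_2$. Finally,
$$\mathcal E_n(T_n,f)=nE(B_1+B_2)^2\le2n(EB_1^2+EB_2^2).\qquad\square$$

## 3. Regularity of the Efficient Generator

### 3.1. The Edge of the Range

The projection $P$ in proposition 2.5 discards much of the error $\tilde w-w$. A dyadic decomposition makes this precise.

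DEFINITION 3.1. The letters $K,M$ and their primed versions range over $1,2,4,\dots$. Fix a smooth even function $\eta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\eta_1=\eta$, and $\eta_M(y)=\eta(y/M)-\eta(2y/M)$ for $M\ge2$. For $v=\sum c_{j,k}\chi_{j,k}\in\mathcal R$, define the blocks
$$v_{M,K}=\sum_{j,k\ge0}\eta_M(j)\eta_K(k)c_{j,k}\chi_{j,k}.$$
Let $v_{M,\le K}=\sum_{K'\le K}v_{M,K'}$, and define $v_{\le K,M}$ likewise. Let $v^{(K)}$ be the sum of the blocks whose smaller index is $K$. Finally, put $d_K=|\Delta|+1/K$.

PROPOSITION 3.2. *Suppose $g$ has frequencies in $[-2K,2K]^2$. Then $\Pi(g\Delta v_{M,M'})=0$ whenever $\min(M,M')\ge4K$.*

*Proof.* Such a block involves only $j,k\ge2K$. Every frequency of $g\Delta\chi_{j,k}$ then has one coordinate $\ge1$ and the other $\le0$. □

The next proposition shows that the remaining blocks are small, even for an image that is merely bounded.

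PROPOSITION 3.3. *Let $v=Ah$ with $|h|\le1$, and let $K\le M$. With an absolute constant $C$,*
$$\|\Delta v_{M,\le K}\|_2\le C\frac{K^{1/2}}M,\qquad |\Delta v_{M,\le K}|\le C\frac KM\,d_K. \tag{3.1}$$
*The same bounds hold for $v_{\le K,M}$, $v_{M,K}$ and $v_{K,M}$.*

*Proof.* The last assertion follows by conjugation and subtraction. Since $|c_{j,k}|\le1$, we may assume $M\ge8$. The multinomial theorem gives
$$W(s,t,x)\equiv\sum_{j,k\ge0}Z_{j,k}(x)s^jt^k=\frac1{1-sx-t\bar x+st},\qquad|s|,|t|<1 .$$

*The $L^2$ bound.* Both $x(1+s\partial_s+t\partial_t)W$ and $\partial_sW+t\partial_t(tW)$ equal $x(1-st)W^2$. Comparing coefficients yields the standard recurrence
$$(j+k+1)xZ_{j,k}=(j+1)Z_{j+1,k}+kZ_{j,k-1}.$$
By this identity and its conjugate, multiplication by $\rho=1-|x|^2$ maps $e_{j,k}$ into the span of the $e_{j+i,k+i}$ with $|i|\le1$. Its diagonal entries satisfy
$$\langle\rho e_{j,k},e_{j,k}\rangle\le1-\frac{(j+1)^2}{(j+k+2)^2}\le\frac{2(k+1)}{j+k+2}.$$
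Since $\rho\ge0$, each off-diagonal entry is bounded by the geometric mean of the two corresponding diagonal entries.

Put $\varepsilon=K/M$. Let $y$ be the orthogonal projection of $h$ onto the span of the $e_{j,k}$ with $M/2\le j\le2M$ and $k\le2K$. The preceding bounds give $\|\rho y\|_{L^2(\lambda)}\le C\varepsilon\|y\|_{L^2(\lambda)}$. Under $\lambda$, the variable $\rho$ is uniform on $[0,1]$. Therefore
$$\|y\|_{L^2(\lambda)}^2=\langle h,y\rangle\le\|(\varepsilon+\rho)^{-1}\|_{L^2(\lambda)}\|(\varepsilon+\rho)y\|_{L^2(\lambda)}\le C\varepsilon^{1/2}\|y\|_{L^2(\lambda)}.$$
Thus $\sum(j+k+1)|c_{j,k}|^2\le CK/M$, where the sum is over these indices. This proves the first bound.

*The pointwise bound.* By (2.1),
$$G(s,t)\equiv\sum c_{j,k}s^jt^k=\int_Dh(\bar x)W(s,t,x)\,d\lambda(x).$$
Fix $t$ and substitute $\zeta=(x-t)/(1-t\bar x)$, so that $W=(1-t\bar x)^{-1}(1-s\zeta)^{-1}$. This substitution maps $D$ injectively into $D$, with
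$$x=\frac{t(1-|\zeta|^2)+\zeta(1-|t|^2)}{1-|t\zeta|^2},\qquad 1-t\bar x=\frac{(1-|t|^2)(1-t\bar\zeta)}{1-|t\zeta|^2}.$$
Its Jacobian is $(1-|t\zeta|^2)/|1-t\bar x|^2$. Consequently,
$$|\partial_s^3G|\le6\int_D\frac{(1-|t|^2)\,|1-\bar t\zeta|}{(1-|t\zeta|^2)^2\,|1-s\zeta|^4}\,d\lambda(\zeta)\le\frac6{1-|t|^2}\int_D\frac{|1-s\zeta|+|s-\bar t|}{|1-s\zeta|^4}\,d\lambda(\zeta).$$
We use the estimate $\int_D|1-s\zeta|^{-2-i}d\lambda\le C(1-|s|)^{-i}$ for $i=1,2$ [15, prop. 1.4.10]. With $r_1=1-1/(2M)$ and $r_2=1-1/(2K)$, it gives
$$|(s^3\partial_s^3G)(r_1z_1,r_2\bar z_2)|\le CKM^2d_K(z). \tag{3.2}$$

Let $\Gamma(z)=\sum\eta_M(j)\eta(k/K)c_{j,k}z_1^j\bar z_2^k$. It is obtained from the function in (3.2) by the multiplier
$$\frac{\eta_M(j)1_{j>0}}{j(j-1)(j-2)r_1^j}\cdot\frac{\eta(k/K)}{r_2^k}.$$
The first factor is $M^{-3}$ times a function of $j/M$, and the second is a function of $k/K$. Both functions are supported in $[-2,2]$ and have uniformly bounded $C^3$ norms. By lemma A.1, the convolution kernel is bounded by
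$$CM^{-3}\cdot M(1+M|\theta_1|)^{-3}\cdot K(1+K|\theta_2|)^{-3}.$$
Translation by $(\theta_1,\theta_2)$ changes $d_K$ by at most $|\theta_1|+|\theta_2|$. Hence $|\Gamma|\le C(K/M)d_K$. The result follows because
$$\sqrt2\,\Delta v_{M,\le K}=z_1\Gamma(z_1,z_2)-z_2\Gamma(z_2,z_1).\qquad\square$$

### 3.2. The Regularity Estimate

DEFINITION 3.4. Let $S_M$ be the multiplier $\eta(q_1/M)\eta(q_2/M)$. Given $w$, put $\Psi=\Delta\psi_w$ and $\Psi_\circ=\Delta\psi_\circ$. Let $\Psi_1=S_1\Psi$, and $\Psi_K=(S_K-S_{K/2})\Psi$ for $K\ge2$. Set $g_K=\Psi_K/\Delta$.

By lemma A.3, $g_K$ has frequencies in $[-2K,2K]^2$, and
$$\|d_Kg_K\|_p\le C_p\|\Psi_K\|_p,\qquad1<p\le\infty. \tag{3.3}$$

PROPOSITION 3.5. *Let $0<\alpha<1$. There is $\epsilon=\epsilon(a,b,\alpha)>0$ such that, if $f\in\mathcal P_{a,b}$ and $w=Af$ is $(\epsilon,\delta)$-continuous, then*
$$|g_K|\le CK^{-\alpha}/d_K\qquad\text{for all }K.$$
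*The constant $C$ depends only on $a,b,\alpha,\delta,\phi$.*

*Proof.* Put $p=4/(1-\alpha)$ and $\alpha'=(1+\alpha)/2$. Constants denoted by $C_0$ depend only on $a,b,\alpha$. We shall use Nikolskii's inequality: $\|F\|_\infty\le C_0K^{2/r}\|F\|_r$ for $r\in\{2,p\}$, when $F$ has frequencies in $[-2K,2K]^2$.

*Step 1: half-plane estimates.* For a given $M$, let $Q$ range over the four multipliers $(1-\eta(q_i/M))1_{\pm q_i>0}$. Let $\Pi_Q$ be the projection with the same sign in the other variable, so that $Q\Pi=\Pi_QQ$. Writing $1-\eta'\eta''=(1-\eta')+\eta'(1-\eta'')$ for the two factors of $S_M$, we get
$$\|(I-S_M)F\|_p\le C_0\sum_Q\|QF\|_p. \tag{3.4}$$
If $F=\Pi F\in L^p$, then $QF=\Pi_QQF$. Apply lemma A.2 in the variable of $\Pi_Q$ and integrate in the other variable. This gives
$$\|QF\|_p\le C_0\|\Pi_Q(wQF)\|_p. \tag{3.5}$$
For every $F\in L^p$, we have
$$\Pi_Q(wQF)=Q\Pi(wF)+\Pi_Q[w,Q]F,\qquad\|[w,Q]F\|_p\le(C_0\epsilon+C/M)\|F\|_p. \tag{3.6}$$
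The commutator bound is in lemma A.1.

*Step 2: integrability.* Let $F=\Pi F\in L^p$. Then $a\|F\|_2\le\|\Pi(wF)\|_2$, so $\|S_MF\|_p\le C_0M\|\Pi(wF)\|_p$. Together with (3.4)–(3.6), this yields
$$\|F\|_p\le C_0M\|\Pi(wF)\|_p+(C_0\epsilon+C/M)\|F\|_p .$$
Require $C_0\epsilon\le1/4$ and take $M$ large. We obtain $\|F\|_p\le C\|\Pi(wF)\|_p$.

This argument applies, with the same constant, to all the weights $(1-t)a+tw$ with $0\le t\le1$. By the method of continuity, $F\mapsto\Pi(wF)$ is invertible on $\Pi L^p$. By (2.2) and (2.3), $\Psi-\Psi_\circ$ is the unique solution in $\Pi L^2$ of $\Pi(wF)=-\Pi(w\Psi_\circ)$. Hence $\|\Psi\|_p\le C$.

*Step 3: a recursion.* Put $E_M=\|(I-S_M)\Psi\|_p$, which is bounded by step 2. Apply (3.5) to $\Psi-\Psi_\circ$. Since $\Pi(w\Psi)=0$ and $\|Q\Psi_\circ\|_p\le C/M$, we find
$$E_M\le C/M+C_0\sum_Q\|\Pi_Q[w,Q]\Psi\|_p .$$
Let $\Lambda\ge16$ be a power of two and let $M\ge\Lambda$. Decompose
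$$\Psi=(I-S_{M/\Lambda})\Psi+\sum_{K\le M/\Lambda}\Psi_K .$$
The first term is handled by (3.6). For the others, $Q\Psi_K=0$, so
$$\Pi_Q[w,Q]\Psi_K=-Q\Pi(g_K\Delta w).$$
Blocks of $w$ with smaller index at least $4K$ contribute nothing, by proposition 3.2. Blocks with larger index at most $M/8$ also contribute nothing, since after multiplication by $g_K\Delta$ their frequencies lie in $[-M,M]^2$. We may therefore replace $w$ on the right by
$$\sum_{M'\ge M/4}\big(w_{M',\le2K}+w_{\le2K,M'}\big).$$
The pointwise bound in (3.1), followed by (3.3), gives
$$\|\Pi_Q[w,Q]\Psi_K\|_p\le C_0\frac KM\|d_Kg_K\|_p\le C_0\frac KM\|\Psi_K\|_p .$$
Now $\|\Psi_1\|_p\le C$, and $\|\Psi_K\|_p\le E_K+E_{K/2}$ for $K\ge2$. Thus
$$E_M\le\frac CM+\Big(C_0\epsilon+\frac CM\Big)E_{M/\Lambda}+C_0\sum_{K\le M/\Lambda}\frac KME_K .$$
The numbers $u_M=M^{\alpha'}E_M$ consequently satisfy
$$u_M\le C+\big[(C_0\epsilon+C/M)\Lambda^{\alpha'}+C_0\Lambda^{\alpha'-1}\big]\max_{K<M}u_K .$$
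Choose $\Lambda$ and then $\epsilon$, both depending only on $a,b,\alpha$, so that $C_0\Lambda^{\alpha'-1}+C_0\epsilon\Lambda^{\alpha'}\le1/4$. The bracket is then at most $1/2$ for $M\ge M_0(a,b,\alpha,\delta,\phi)$. Induction gives $u_M\le C$.

Finally, $\|\Psi_K\|_\infty\le CK^{2/p-\alpha'}=CK^{-\alpha}$. Apply (3.3) with $p=\infty$. □

## 4. Construction of the Estimators

### 4.1. A Norm for Sinograms

DEFINITION 4.1. Given $\beta\ge0$, put
$$\gamma=\frac1{12(1+\beta)},\qquad\alpha=1-\frac\gamma4\ge\frac{47}{48},\qquad\omega_K=\min\big(K^{-\alpha}|\Delta|^{-1},\,|\Delta|^{\alpha-1}\big).$$
For $v\in\mathcal R$, define
$$\|v\|_*=\sum_K\|\omega_K\Delta v^{(K)}\|_2 .$$

Direct integration gives $\|\omega_K\|_2\le CK^{1/2-\alpha}$. Also, $\omega_K\ge K^{-\alpha}/\sqrt2$.

PROPOSITION 4.2. *Let $v=Ah$ with $h$ bounded.*

(i) *If $f\in\mathcal F_\beta$ and $w=Af$, then $\|P(v\psi_w)\|_\mu\le C\|v\|_*$.*

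(ii) *If $K\le M$, then $\|\omega_K\Delta v_{M,K}\|_2\le CK^{5/6-\alpha}M^{-1}\sup|h|$. The same bound holds for $v_{K,M}$.*

*Proof.* (i) Proposition 3.5 applies to $f$. For $\beta=0$ this is the definition of the class. For $\beta>0$ it follows from the equicontinuity of $A\mathcal F_\beta$. Hence
$$\sum_{K'\ge K/2}|g_{K'}|\le C\sum_{K'\ge K/2}K'^{-\alpha}\min(K',|\Delta|^{-1})\le C\omega_K .$$
By proposition 3.2,
$$\Pi(vS_M\Psi)=\sum_{K\le2M}\Pi\Big(\Delta v^{(K)}\sum_{K/2\le K'\le M}g_{K'}\Big).$$
The $L^2$ norm of this is at most $C\|v\|_*$. Let $M\to\infty$, using (2.2) and the boundedness of $v$.

(ii) Assume $|h|\le1$. The set $\{|\Delta|\le K^{-1/3}\}$ has measure at most $CK^{-1/3}$. On it, the pointwise bound in (3.1) gives
$$|\omega_K\Delta v_{M,K}|\le CM^{-1}(K^{1-\alpha}+\omega_K).$$
Its contribution to the norm is at most $CM^{-1}(K^{5/6-\alpha}+K^{1/2-\alpha})$. On the complement, $\omega_K\le K^{1/3-\alpha}$, and we use the $L^2$ bound in (3.1). □

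### 4.2. Estimation of the Sinogram

Put $N=n^{1/(2\beta+3)}$ and $N_K=NK^{-\gamma}$. Let $J_n$ be the operator on $\mathcal R$ that keeps a block with smaller index $K$ exactly when its larger index is at most $N_K$. It has finite rank.

From either half of the sample, estimate each coefficient $c_{j,k}$ of $w$ by the sample mean of $\overline{\chi_{j,k}}$. Let $\hat w$ be the result of substituting these estimates into $J_nw$.

PROPOSITION 4.3. *The set $A\mathcal P_{a,b}$ is totally bounded in $\|\cdot\|_*$. Moreover,*
$$E_f\|\hat w-w\|_*^2\le Cn^{-(2\beta+2)/(2\beta+3)}$$
*for all $f\in\mathcal F_\beta$ if $\beta>0$, and for all $f\in\mathcal P_{a,b}$ if $\beta=0$.*

*Proof.* A block of $w$ with larger index $M\ge2$ is unchanged when a polynomial of degree less than $M/2$ is subtracted from $f$. By Jackson's theorem, we may replace $\sup|h|$ by $CM^{-\beta}$ in proposition 4.2(ii). Therefore
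$$\|w-J_nw\|_*\le C\sum_KK^{5/6-\alpha}N_K^{-1-\beta}=CN^{-1-\beta}\sum_KK^{11/12-\alpha}\le CN^{-1-\beta}.$$
Without Jackson's theorem, the same calculation gives $CN^{-1}$ throughout $\mathcal P_{a,b}$. Since $J_n$ maps $A\mathcal P_{a,b}$ into a bounded finite-dimensional set, total boundedness follows.

Let $v=\hat w-J_nw$. Then $v^{(K)}$ involves at most $CKN_K$ empirical coefficient errors, each multiplied by a number in $[0,1]$. The $\chi_{j,k}$ are orthonormal, $w\le b$, and $|\Delta\chi_{j,k}|\le\sqrt2$. Hence $E|\Delta v^{(K)}(z)|^2\le CKN_K/n$ at every $z$. Minkowski's inequality gives
$$(E\|v\|_*^2)^{1/2}\le C\sum_KK^{1/2-\alpha}\Big(\frac{KN_K}n\Big)^{1/2}=C\Big(\frac Nn\Big)^{1/2}\sum_KK^{-\gamma/4}.$$
The dyadic sum converges, and $N/n=N^{-2-2\beta}=n^{-(2\beta+2)/(2\beta+3)}$. □

### 4.3. Uniform Bounds on the Excess Variance

The function $\hat w$ need not be positive. Fix a finite subset of $A\mathcal P_{a,b}$ that is a $1/n$-net for this set in $\|\cdot\|_*$. Let $\tilde w$ be its element nearest to $\hat w$, with ties broken in a fixed order. For $f\in\mathcal P_{a,b}$,
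$$\|\tilde w-w\|_*\le2\|\hat w-w\|_*+1/n. \tag{4.1}$$
Doing this on each half of the sample and applying definition 2.6 gives an estimator $T_n^{a,b,\beta}$. It does not depend on $f$, $L$ or $\delta$.

THEOREM 4.4. *Let $\beta\ge0$ and $n\ge2$. The estimator $T_n^{a,b,\beta}$ is unbiased on $\mathcal P$, and*
$$\sup_{f\in\mathcal F_\beta}\mathcal E_n(T_n^{a,b,\beta},f)\le Cn^{-(2\beta+2)/(2\beta+3)}.$$

*Proof.* By propositions 2.7, 2.5 and 4.2(i), the excess is at most $C\max_rE\|\tilde w_r-w\|_*^2$. Apply (4.1) and proposition 4.3. □

The same construction covers the whole model of [10] without prior bounds on the image.

THEOREM 4.5. *Put $b_n=2+\log n$ and $T_n^*=T_n^{1/b_n,b_n,0}$. This estimator depends only on $n$ and $\phi$, and is unbiased on $\mathcal P$. For all $0<a<1<b$, there is $\kappa=\kappa(a,b)>0$ such that*
$$\sup_{f\in\mathcal P_{a,b}}\mathcal E_n(T_n^*,f)=O(n^{-\kappa}).$$

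*Proof.* Let $u=2w/(a+b)-1$, so that $|u|\le(b-a)/(b+a)$. The function $F=\Psi-\Psi_\circ$ solves
$$F+\Pi(uF)=-\frac2{a+b}\Pi(w\Psi_\circ).$$
By the Riesz–Thorin theorem, the norm of $\Pi$ on $L^p$ tends to $1$ as $p\downarrow2$. For some $p=p(a,b)>2$, the Neumann series therefore converges in $L^p$, and $\|\Psi\|_p\le C$. Define $r$ by $1/r+1/p=1/2$.

Suppose $v=Ah$ with $|h|\le1$. The lower bound on $\omega_K$ and (3.1) give
$$\|\Delta v\|_2\le C\sum_K\min\big(K\|v\|_*,K^{-1/2}\big)\le C\|v\|_*^{1/3}.$$
Splitting the torus at $|\Delta|=t$ gives $\|v\|_2^2\le Ct+t^{-2}\|\Delta v\|_2^2$. Optimizing in $t$, we get
$$\|v\|_r^r\le\|v\|_2^2\le C\|v\|_*^{2/9}.$$

Take $n$ so large that $[a,b]\subset[1/b_n,b_n]$, and apply this to $v=(\tilde w-w)/b_n$. Proposition 2.5 and Hölder's inequality yield
$$\|\psi_{\tilde w}-\psi_w\|_\mu^2\le b_n^2\|\tilde w-w\|_r^2\|\Psi\|_p^2\le Cb_n^4\|\tilde w-w\|_*^{4/(9r)}.$$
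By (4.1), proposition 4.3 with $\beta=0$, and Jensen's inequality, the expectation is at most $Cb_n^4n^{-4/(27r)}$. Proposition 2.7 completes the proof. □

## 5. Lower Bounds

### 5.1. An Identity for the Excess

We first express the Cramér–Rao argument of [10] as an equality.

PROPOSITION 5.1. *Let $T$ have finite variance and be unbiased on $\mathcal F_\beta$. Suppose $f\in\mathcal F_\beta$ has the following property: for each real polynomial $h$ of mean zero, $f+th\in\mathcal F_\beta$ for all small $|t|$. Then, with $w=Af$,*
$$\mathcal E_n(T,f)=nE_f(T-\mathbb P_n\psi_w)^2 .$$

*Proof.* Differentiating the polynomial identity $E_{f+th}T=\Phi(f+th)$ at $t=0$ gives
$$E_f\Big[T\sum_i(Ah/w)(l_i)\Big]=\langle\psi_w,Ah\rangle_\mu .$$
The function $w(\psi_w-\Phi(f))$ lies in $\mathcal R$ and has mean zero. It is therefore an $L^2(\mu)$ limit of such functions $Ah$. Passing to the limit gives $n\operatorname{Cov}_f(T,\mathbb P_n\psi_w)=V(f)$. Since also $n\operatorname{Var}_f\mathbb P_n\psi_w=V(f)$, the identity follows. □

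### 5.2. Perturbations at the Edge of the Range

In this section, $N=\lfloor n^{1/(2\beta+3)}\rfloor$ and $\zeta=e^{2\pi i/N}$. Fix a nonzero real $\tau\in C_c^\infty(1,3/2)$. For $1\le r\le N$, define
$$H_r(x)=N^{1/2}\sum_j\tau(j/N)(\zeta^rx)^j,\qquad v_r=A(\operatorname{Re}H_r),\qquad\nu_r=P(\psi_\circ v_r).$$
The functions $v_r\in\mathcal R$ and $\nu_r\in\mathcal N$ are real and smooth, and have $\mu$-mean zero.

PROPOSITION 5.2. *For all large $N$ and all $y\in\mathbb R^N$,*
$$\Big\|\sum y_rv_r\Big\|_\mu^2+\Big\|\sum y_r\nu_r\Big\|_\mu^2\le C\sum y_r^2, \tag{5.1}$$
$$\sum\|\nu_r\|_\mu^2\ge cN,\qquad\Big\|\sum v_r\nu_r\Big\|_\mu\le CN^2, \tag{5.2}$$
$$\Big\|\sum y_rH_r\Big\|_{C^\beta(D)}\le CN^{\beta+3/2}\max|y_r|. \tag{5.3}$$
*For $\beta=0$, the last norm is the supremum norm.*

*Proof.* Since $Z_{j,0}=x^j$, we have
$$v_r=\sum_jt_j\big(\zeta^{rj}\chi_{j,0}+\zeta^{-rj}\chi_{0,j}\big),\qquad t_j=\frac{N^{1/2}\tau(j/N)}{2(j+1)}.$$
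Here $t_j^2\le C/N$ and $\sum t_j^2\asymp1$. The integers $\pm j$ that occur are distinct modulo $N$. The discrete Parseval identity and the boundedness of $\psi_\circ$ give (5.1).

The same identity gives
$$\sum_rv_r^2=2N\sum_jt_j^2|\chi_{j,0}|^2\le CN^3,\qquad\sum_r\|\nu_r\|_\mu^2=2N\sum_jt_j^2\|P(\psi_\circ\chi_{j,0})\|_\mu^2 .$$
The first formula, the Cauchy–Schwarz inequality and (5.1) prove the second part of (5.2).

For the first part, note that as $j\to\infty$,
$$\sqrt2\,\Delta P(\psi_\circ\chi_{j,0})=z_1^{j+1}\Pi_2^+\psi_\circ-z_2^{j+1}\Pi_1^+\psi_\circ+o(1)\quad\text{in }L^2(m).$$
The two terms have equal norms and are asymptotically orthogonal. Hence $\|P(\psi_\circ\chi_{j,0})\|_\mu\to\|\Pi_2^+\psi_\circ\|_2$. If this limit vanished, the real function $\psi_\circ$ would be independent of $z_2$, and so constant by symmetry. Then $\phi=A^*\psi_\circ$ would be constant, contrary to assumption.

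Finally, lemma A.1 gives $|H_r(x)|\le CN^{3/2}(1+N|1-\zeta^rx|)^{-3}$ on $\mathbb T$. Summation and the maximum principle prove (5.3) for $\beta=0$. The general case follows from Bernstein's inequality $\sup_D|H'|\le2N\sup_D|H|$ for holomorphic polynomials of degree at most $2N$. □

### 5.3. The Minimax Excess Variance

PROPOSITION 5.3. *For every $\beta\ge0$ and all large $n$, $\mathcal E_n(\mathcal F_\beta)\ge cN/n$.*

*Proof.* Let $T$ be unbiased on $\mathcal F_\beta$. We may assume its variance is finite. Put $\sigma=c_0n^{-1/2}$, and for $\xi\in[-\sigma,\sigma]^N$ let
$$f_\xi=1+\sum\xi_r\operatorname{Re}H_r,\qquad w=Af_\xi=1+\sum\xi_rv_r .$$
By (5.3), $\|f_\xi-1\|_{C^\beta}\le Cc_0$. For small $c_0$, every $f_\xi$ therefore satisfies the hypothesis of proposition 5.1.

Proposition 2.5 and (5.1) give $\|\psi_w-\psi_\circ\|_\mu\le C\sigma N^{1/2}\le Cc_0/N$. By (5.2), after decreasing $c_0$,
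$$\sum_r\int\psi_wv_r\nu_r\,d\mu=\sum_r\|\nu_r\|_\mu^2+\Big\langle\psi_w-\psi_\circ,\sum_rv_r\nu_r\Big\rangle_\mu\ge cN. \tag{5.4}$$
The constant $c_0$ is now fixed.

Give the $\xi_r$ independent priors with density $\sigma^{-1}\cos^2(\pi\xi_r/2\sigma)$. Let $\varrho_r$ be the logarithmic derivative of this density, so that $E\varrho_r^2=\pi^2/\sigma^2\le Cn$. Expectations now include the prior. Define
$$X_r=\sum_i\frac{v_r}{w}(l_i),\qquad Y_r=n^{-1/2}\sum_i\nu_r(l_i),\qquad\Xi=\sum_r(\varrho_r+X_r)Y_r .$$
The sum $\varrho_r+X_r$ is the logarithmic derivative in $\xi_r$ of the joint density of $\xi$ and the data. That density vanishes at $\xi_r=\pm\sigma$, and $TY_r$ depends only on the data. Hence $E(T\Xi)=0$.

Given $\xi$, the variables $\nu_r(l_i)$ and $(v_r/w)(l_i)$ are centered, and
$$\int\psi_w\nu_rw\,d\mu=0,\qquad\int v_r\nu_r\,d\mu=0 .$$
Expand $\sqrt n(\mathbb P_n\psi_w)\Xi$ and take expectations given $\xi$. The terms containing $\varrho_r$ vanish by the first identity. In the remaining triple sums, only terms with three equal observation indices survive. Thus, by (5.4),
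$$E\big[\sqrt n(\mathbb P_n\psi_w-T)\Xi\big]=E\sum_r\int\psi_wv_r\nu_r\,d\mu\ge cN. \tag{5.5}$$

It remains to bound $E\Xi^2$. By (5.1), $E(\sum\varrho_rY_r)^2\le CnN$. Next,
$$\sum_rX_rY_r=n^{-1/2}\sum_{i,j}B(l_i,l_j),\qquad B(l,l')=\sum_r\nu_r(l)\frac{v_r}{w}(l').$$
Given $\xi$, the kernel $B$ is centered in each argument, and $B(l_1,l_1)$ is centered too. By (5.1) and (5.2),
$$EB(l_1,l_2)^2\le CN,\qquad EB(l_1,l_1)^2\le CN^4 .$$
Treating the terms $i\ne j$ and $i=j$ separately gives $E(\sum X_rY_r)^2\le C(nN+N^4)$. Since $N^3\le n$, we conclude that $E\Xi^2\le CnN$.

Proposition 5.1, (5.5) and the Cauchy–Schwarz inequality now give
$$\sup_\xi\mathcal E_n(T,f_\xi)\ge\frac{(cN)^2}{CnN}.\qquad\square$$

THEOREM 5.4. *Let $\phi\in C^\infty(D)$ be nonconstant, let $0<a<1<b$ and $\beta\ge0$, and let $\mathcal F_\beta$ be as in §1.3. There are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-\frac{2\beta+2}{2\beta+3}}\le\inf_T\sup_{f\in\mathcal F_\beta}\big\{n\operatorname{Var}_fT-V(f)\big\}\le C\,n^{-\frac{2\beta+2}{2\beta+3}}.$$
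*The infimum may be taken over estimators unbiased on $\mathcal F_\beta$, or over those unbiased on all of $\mathcal P$. In particular, $\mathcal E_n(\mathcal P_{a,b})\asymp n^{-2/3}$ when $b-a\le\epsilon_*$. For arbitrary $a,b$,*
$$cn^{-2/3}\le\mathcal E_n(\mathcal P_{a,b})\le Cn^{-\kappa(a,b)}.$$

*Proof.* Combine theorems 4.4 and 4.5 with proposition 5.3, using $\mathcal F_0\subset\mathcal P_{a,b}$ and remark 1.1. □

## 6. Discussion

On the classes $\mathcal F_\beta$, ignorance of the image costs as much, in the worst case, as discarding on the order of $n^{1/(2\beta+3)}$ of the $n$ counts. This is less than the problem of estimating the sinogram would suggest. The sinogram is a function of two variables with about $\beta+1/2$ derivatives, for which the usual mean squared error is $n^{-(2\beta+1)/(2\beta+3)}$. At $\beta=0$ that is $n^{-1/3}$, whereas the excess variance is $n^{-2/3}$. The gain comes from keeping the estimated weights inside the range of the Radon transform, where proposition 3.2 applies to their error. The matching lower bound uses harmonic perturbations concentrated near the rim of the disk.

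Several questions remain open. We have not found the exact rate on $\mathcal P_{a,b}$ at large contrast. There, straight edges in the image can produce large jumps in the sinogram, and the commutator argument of proposition 3.5 does not apply. The lower bound is proved only for unbiased estimators, and we obtain no sharp constant. The rate-optimal estimator uses $a$, $b$ and $\beta$, and we make no claim about the computational cost of its minimum-distance step.

## Appendix. Supporting Mathematical Results

LEMMA A.1. (i) *If $\tau\in C^3(\mathbb R)$ is supported in $[-2,2]$, then for all real $M\ge1$, $u\in\mathbb R$ and $|\theta|\le\pi$,*
$$\Big|\sum_{q\in\mathbb Z}\tau\Big(\frac{q+u}M\Big)e^{iq\theta}\Big|\le C\|\tau\|_{C^3}\,M(1+M|\theta|)^{-3}.$$

(ii) *Let $Q$ be one of the multipliers in the proof of proposition 3.5. If $|w|\le b$ and $w$ is $(\epsilon,\delta)$-continuous, then for $1<p<\infty$,*
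$$\|[w,Q]\|_{L^p\to L^p}\le C_p\epsilon+C_{b,\delta}/M .$$

*Proof.* (i) Use the trivial bound when $M|\theta|\le1$. Otherwise, sum by parts three times.

(ii) By (i) and M. Riesz's theorem, $Q$ has norm at most $C_p$. Let $w'$ be the convolution of $w$ with a fixed smooth probability density supported within distance $\delta$ of the identity. Then $|w-w'|\le\epsilon$, so $[w-w',Q]$ has norm at most $2C_p\epsilon$.

The symbol of $Q$ is $\vartheta(q_i/M)$, where $\vartheta'$ is smooth and supported in $[-2,2]$. The commutator of $Q$ with $z_1^{k_1}z_2^{k_2}$ is, up to sign, that monomial times the multiplier
$$M^{-1}\int_0^{k_i}\vartheta'\big((q_i+u)/M\big)\,du .$$
By (i), its norm is at most $C|k_i|/M$. Summing over the rapidly decreasing Fourier coefficients of $w'$ completes the proof. □

LEMMA A.2. *Let $a\le w\le b$ on $\mathbb T$, and let $1<p<\infty$. If $F=\Pi^\pm F\in L^p(\mathbb T)$, then $\|F\|_p\le C_pa^{-1}\|\Pi^\pm(wF)\|_p$.*

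*Proof.* We use the classical factorization $w=|O|^2$, with $O$ outer. Both $O$ and $1/O$ are bounded and analytic. If $F=\Pi^+F$, then
$$OF=\Pi^+(\bar O^{-1}wF)=\Pi^+\big(\bar O^{-1}\Pi^+(wF)\big),$$
because multiplication by $\bar O^{-1}$ preserves the range of $\Pi^-$. The bound follows from $|O|\ge a^{1/2}$. For $\Pi^-$, interchange $O$ and $\bar O$. □

LEMMA A.3. *Let $F$ be antisymmetric, with frequencies in $[-2K,2K]^2$. Then $F/\Delta$ has frequencies in the same square, and $\|d_KF/\Delta\|_p\le C_p\|F\|_p$ for $1<p\le\infty$.*

*Proof.* The first assertion follows on dividing $z_1^{q_1}z_2^{q_2}-z_1^{q_2}z_2^{q_1}$ by $z_1-z_2$. For the second, fix $z_2$ and write $z_1=z_2e^{i\theta}$ with $|\theta|\le\pi$. Then $F$ vanishes at $\theta=0$, and $|\Delta|\ge c|\theta|$. The inequalities of Hardy and Bernstein give
$$\|F/\Delta\|_p\le C_p\|\partial_\theta F\|_p\le C_pK\|F\|_p .\qquad\square$$
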